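# PAC-Bayesian Bounds with Rényi Divergences of Order Below One

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the order of the Rényi divergence can be in a PAC-Bayesian bound. Given $m$ examples, McAllester's bound holds unchanged when the Kullback-Leibler divergence is replaced by the smaller Rényi divergence of order $m/(m+1)$. Seeger's bound holds unchanged at order $2m/(2m+1)$ whenever its value is at most $3/4$, and we compute the exact order at which it breaks down. We also give the optimal $\Delta$-function for every order below one. Finally, for posteriors that make no training error, we show that the divergence of order $m/(m+1)$ is essentially the smallest possible complexity term.

## 1 INTRODUCTION

PAC-Bayesian theorems bound the risk of a *Gibbs classifier*, which predicts with a voter drawn from a *posterior* distribution $Q$. The bounds combine its empirical risk with a divergence between $Q$ and a *prior* $P$. In the classical results of Seeger [2002], McAllester [2003] and Catoni [2007], this is the Kullback-Leibler (KL) divergence.

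Bégin et al. [2016] divide the classical proof into four inequalities. By modifying one of them, they obtain bounds based on the Rényi divergence $D_\alpha$ of any order $\alpha>1$. This divergence grows with $\alpha$ and equals the KL divergence at $\alpha=1$, so the classical bounds appear as the endpoint of their family. We ask whether the family really ends there: *what is the smallest order that can replace the KL divergence at no cost?*

The answer is strictly below one. Suppose that Seeger's bound certifies a risk $p$ from an empirical risk $q>0$, and let $\lambda=\ln\frac{p(1-q)}{q(1-p)}$. When $\lambda p\le1$, the smallest order $\alpha^\star$ satisfies
$$\frac{\alpha^\star}{1-\alpha^\star}=m\Big(1-\frac qp+\lambda q\Big).$$
A variational formula covers the other pairs $(q,p)$. At this order the bound holds with all its constants unchanged. If $\alpha/(1-\alpha)$ is smaller by any fixed factor, it fails by a number of nats linear in $m$.

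The closest earlier work is that of Kuzborskij et al. [2024], whose divergence can be much smaller than the KL divergence. Their bounds lose constant or logarithmic factors, so they do not improve the classical ones for every posterior. Viallard et al. [2024] interpolate between $f$-divergences and integral probability metrics. They obtain Hellinger and reverse KL bounds, in which the divergence is not divided by the sample size. Modak et al. [2021] and Aminian et al. [2022] use orders below one to bound the *expected* generalization error, through quantities that depend on the data distribution. Foong et al. [2021] and Hellström and Guedj [2024] identify the best $\Delta$-function when the divergence is the KL divergence.

Section 2 proves a bound for each order below one, with a matching lower bound. Section 3 computes the critical order and derives explicit bounds. Section 4 treats posteriors without training errors and discusses the size of the gain. Section 5 concludes.

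## 2 A PAC-BAYESIAN THEOREM FOR ORDERS BELOW ONE

### 2.1 The Setting

The training set $S$ contains $m$ examples drawn *i.i.d.* from a distribution $D$ on $\mathcal X\times\{-1,1\}$. For a voter $h\in\mathcal H$, let $R_D(h)$ be its probability of error and $R_S(h)$ its error rate on $S$. The Gibbs risks are $R_D(G_Q)=\mathbf E_{h\sim Q}R_D(h)$ and $R_S(G_Q)=\mathbf E_{h\sim Q}R_S(h)$. All maps are assumed measurable.

As we seek upper bounds on the risk, we use the one-sided function
$$\mathrm{kl}(q,p)=q\ln\tfrac qp+(1-q)\ln\tfrac{1-q}{1-p}\quad\text{if }q<p,\qquad \mathrm{kl}(q,p)=0\quad\text{otherwise.}$$
If $k$ is binomial with parameters $m$ and $r$, then
$$\mathbf E\,e^{m\,\mathrm{kl}(k/m,\,r)}\le 2\sqrt m \tag{1}$$
[Maurer, 2004; Germain et al., 2015, Lemma 19]. This gives the usual form of Seeger's bound: with probability at least $1-\delta$,
$$\forall Q:\quad \mathrm{kl}\big(R_S(G_Q),R_D(G_Q)\big)\le\tfrac1m\Big[\mathrm{KL}(Q\|P)+\ln\tfrac{2\sqrt m}\delta\Big].$$

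**Definition 1** (Rényi divergence)**.** Let $Q(h)$ and $P(h)$ denote densities with respect to a common measure $\mu$. For $\alpha\in(0,1)$,
$$D_\alpha(Q\|P)=\frac1{\alpha-1}\ln\int Q(h)^\alpha P(h)^{1-\alpha}\,d\mu(h).$$

Jensen's inequality gives $D_\alpha(Q\|P)\le\mathrm{KL}(Q\|P)$. When $D_\alpha$ is finite, the inequality is strict unless $Q$ is $P$ conditioned on a set. We do not require $Q$ to be absolutely continuous with respect to $P$.

Throughout the paper, we describe the order by a number $\tau>0$:
$$\alpha=\alpha(\tau)=\frac{\tau m}{\tau m+1},\qquad n=\frac{\alpha}{1-\alpha}=\tau m .$$

### 2.2 Change of Measure Inequality

The conjugate exponent $\alpha/(\alpha-1)$ used by Bégin et al. [2016] now equals $-n$. Their change of measure therefore takes the following reversed form, a variant of the variational formula of Atar et al. [2015].

**Lemma 2.** *For any $\phi:\mathcal H\to[0,\infty]$ such that both expectations below are finite,*
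$$e^{-D_\alpha(Q\|P)}\le\Big(\mathop{\mathbf E}_{h\sim Q}\phi(h)\Big)^{n}\mathop{\mathbf E}_{h\sim P}\phi(h)^{-n}.$$

*Proof.* On the set where both densities are positive, $0<\phi<\infty$ almost everywhere, so $Q^\alpha P^{1-\alpha}=(Q\phi)^\alpha(P\phi^{-n})^{1-\alpha}$. Apply Hölder's inequality and raise the result to the power $1/(1-\alpha)$. □

### 2.3 The General Bound

Lemma 2 bounds a posterior expectation from below, so the Jensen step calls for a concave function. We take the smallest one available.

**Definition 3.** Let $f_\tau=e^{-\mathrm{kl}/\tau}$. Its least concave majorant on $[0,1]^2$ is
$$F_\tau(q,p)=\sup\sum_j w_jf_\tau(q_j,p_j),$$
where the supremum is over finite convex combinations with $\sum_jw_j(q_j,p_j)=(q,p)$. We define $\Delta_\tau=-\tau\ln F_\tau$.

The function $\Delta_\tau$ is convex, and $0\le\Delta_\tau\le\mathrm{kl}$.

**Theorem 4.** *For any distribution $D$, set of voters $\mathcal H$, prior $P$ and $\delta\in(0,1]$, with probability at least $1-\delta$ over $S\sim D^m$,*
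$$\forall\tau>0,\ \forall Q:\quad \Delta_\tau\big(R_S(G_Q),R_D(G_Q)\big)\le\frac1m\Big[D_{\alpha(\tau)}(Q\|P)+\ln\frac{2\sqrt m}\delta\Big].$$

*Proof.* Let $X_P(S)=\mathbf E_{h\sim P}\,e^{m\,\mathrm{kl}(R_S(h),R_D(h))}$. By Equation (1) and Markov's inequality, $X_P(S)\le2\sqrt m/\delta$ with probability at least $1-\delta$. This event depends on neither $\tau$ nor $Q$.

Take $\phi(h)=f_\tau(R_S(h),R_D(h))$, so that $\mathbf E_P\,\phi^{-n}=X_P(S)$. The mean under $Q$ of the bounded vector $(R_S(h),R_D(h),\phi(h))$ is a finite convex combination of its values. Hence $\mathbf E_Q\,\phi\le F_\tau(R_S(G_Q),R_D(G_Q))$. Lemma 2 gives
$$e^{-D_\alpha(Q\|P)}\le F_\tau\big(R_S(G_Q),R_D(G_Q)\big)^n\,X_P(S),$$
and we take logarithms. □

In particular, the order may be chosen after seeing the data.

### 2.4 Optimality of the Δ-Function

No other proof can do much better than Theorem 4. To show this we use *independent voters*, a classical device for lower bounds [Langford, 2002]. Here $\mathcal X=\{-1,1\}^M$, the label is always $1$, the voters are the coordinates, and these are independent under $D$. We may give each voter any risk, and the error counts are independent binomial variables.

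**Theorem 5.** *Let $m\ge1$, $\tau>0$ and $\eta\in(0,1)$, and suppose $\Delta_\tau(q,p)<\infty$. There are a distribution $D$, a finite set $\mathcal H$ and a prior $P$ such that, with probability at least $1-\eta$, some posterior $Q$ satisfies*
$$R_S(G_Q)\le q+\tfrac1m,\qquad R_D(G_Q)\ge p-\eta,\qquad D_{\alpha(\tau)}(Q\|P)\le m\Delta_\tau(q,p)+\ln(m+1)+\eta .$$

*Proof.* Choose a combination as in Definition 3, with positive weights, such that
$$-n\ln\sum_jw_jf_\tau(q_j,p_j)\le m\Delta_\tau(q,p)+\eta/2 .$$
Let $r_j=\min(p_j,1-\eta)$ and $k_j=\lceil mq_j\rceil$. Let $b_j>0$ be the probability that a voter of risk $r_j$ makes at most $k_j$ errors. We claim that
$$b_j\ge e^{-m\,\mathrm{kl}(q_j,p_j)}/(m+1). \tag{2}$$
If $k_j\ge mr_j$, Markov's inequality gives $b_j\ge1/(k_j+1)$. Otherwise, the probability of exactly $k_j$ errors is $e^{-m\,\mathrm{kl}(k_j/m,r_j)}$ times the largest point mass of a binomial law with mean $k_j$. That mass is at least $1/(m+1)$, and $\mathrm{kl}(k_j/m,r_j)\le\mathrm{kl}(q_j,p_j)$. This proves (2).

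Put $Z=\sum_jw_jb_j^{1/n}$ and $\pi_j=w_jb_j^{1/n}/Z$. For each $j$, take a group of $N$ independent voters, each with risk $r_j$ and prior mass $\pi_j/N$. The fraction $\hat b_j$ of them making at most $k_j$ errors tends to $b_j$ in probability as $N\to\infty$. Let $Q$ spread weight $w_j$ uniformly over these voters. Both conditions on the risks hold, and
$$\sum_hQ(h)^\alpha P(h)^{1-\alpha}=\sum_jw_j^\alpha(\pi_j\hat b_j)^{1-\alpha}\ \longrightarrow\ \sum_j\big(w_jb_j^{1/n}\big)^\alpha\pi_j^{1-\alpha}=Z^\alpha .$$
Thus $D_\alpha(Q\|P)\to-n\ln Z$ in probability. By (2), this limit is at most $m\Delta_\tau(q,p)+\ln(m+1)+\eta/2$. It remains to take $N$ large. □

## 3 THE SMALLEST ORDER THAT REPLACES THE KL DIVERGENCE

Theorems 4 and 5 reduce our question to deciding when $\Delta_\tau(q,p)=\mathrm{kl}(q,p)$.

### 3.1 The Critical Order

Fix $0<q<p<1$, and let
$$\lambda=\ln\frac{p(1-q)}{q(1-p)},\qquad\theta=\frac{p-q}{p(1-p)},\qquad W(x,r)=\lambda x+\theta(1-r).$$
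The gradient of $\mathrm{kl}$ at $(q,p)$ is $(-\lambda,\theta)=-\nabla W$. Define
$$\tau_0(q,p)=W(q,p)=1-\frac qp+\lambda q,\qquad \Psi(s)=\inf_{(x,r)\in[0,1]^2}\big[\mathrm{kl}(x,r)+sW(x,r)\big],$$
and
$$\tau^\star(q,p)=\sup_{s>0,\ s\ne1}\ \frac{\mathrm{kl}(q,p)+s\tau_0-\Psi(s)}{s-1-\ln s}. \tag{3}$$
We will use the standard Legendre duality behind Chernoff's bound: for $y>0$,
$$\min_{x\in[0,1]}\big[\mathrm{kl}(x,r)+yx\big]=-\ln(1-r+re^{-y}). \tag{4}$$

**Lemma 6.** *Let $y,t>0$ and $\xi=t/(1-e^{-y})$. For all $(x,r)\in[0,1]^2$,*
$$\mathrm{kl}(x,r)+yx+t(1-r)\ge1+\ln\xi-\xi+t .$$

*Proof.* Combine (4) with the inequality $-\ln z\ge1+\ln\xi-\xi z$ at $z=1-r+re^{-y}$, for which $\xi z=\xi-tr$. □

**Theorem 7** (Critical order)**.** *For $0<q<p<1$, the number $\tau^\star=\tau^\star(q,p)$ is finite, and:*

*(a) $\Delta_\tau(q,p)=\mathrm{kl}(q,p)$ if and only if $\tau\ge\tau^\star$;*

*(b) $\tau^\star\ge\tau_0$, with equality if $\tau_0\le1$, that is, if $\lambda p\le1$;*

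*(c) $\tau^\star\le2$ if $p\le3/4$.*

*Proof.* We begin with a lower bound on $\Psi$. Put $\rho=\theta/\lambda$, $y=s\lambda$ and $B(y)=y/(e^y-1)$. Lemma 6 with $t=s\theta$, for which $\xi=\rho\,(y+B(y))$, gives
$$\psi(s)\overset{\rm def}=1+\ln\frac{\rho y}{1-e^{-y}}-\rho B(y)\ \le\ \Psi(s)\ \le\ \mathrm{kl}(q,p)+s\tau_0 . \tag{5}$$
At $s=1$ we have $\xi=\frac{1-q}{1-p}$, $\ 1-\xi+\theta=1-\frac qp$ and $\mathrm{kl}(q,p)=\ln\xi-\lambda q$. Both inequalities in (5) are therefore equalities at $s=1$, which forces $\psi'(1)=\tau_0$.

*(a)* Let $U=1+(W-\tau_0)/\tau$. The tangent plane of $f_\tau$ at $(q,p)$ is $f_\tau(q,p)\,U$. We have $F_\tau(q,p)=f_\tau(q,p)$ if and only if
$$f_\tau(x,r)\le f_\tau(q,p)\,U(x,r)\quad\text{on }[0,1]^2. \tag{6}$$
Indeed, (6) implies the same inequality for $F_\tau$. Conversely, if $F_\tau(q,p)=f_\tau(q,p)$, a supporting plane of $F_\tau$ at this interior point lies above $f_\tau$ and touches it, so it is the tangent plane.

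It suffices to check (6) where $\mathrm{kl}(x,r)$ is finite. Such points are dense, so this gives $U\ge0$ everywhere, and $f_\tau$ vanishes at the other points.

Now, $\sup_{s>0}(1+\ln s-sU)$ equals $-\ln U$ if $U>0$ and $+\infty$ otherwise. Hence (6) says that, for all $s>0$ and all $(x,r)$,
$$\mathrm{kl}(x,r)-\mathrm{kl}(q,p)\ge\tau\big(1+\ln s-sU(x,r)\big).$$
Equivalently,
$$\forall s>0:\quad\Psi(s)\ge\mathrm{kl}(q,p)+s\tau_0-\tau(s-1-\ln s). \tag{7}$$
This always holds at $s=1$, so it amounts to $\tau\ge\tau^\star$.

*(b)* At $(x,r)=(0,1)$, inequality (6) reads $0\le1-\tau_0/\tau$. Thus $\tau^\star\ge\tau_0$.

Suppose that $\tau_0\le1$. Since $yB'=B\,(1-y-B)$, differentiating $\psi$ gives
$$1-s\psi'(s)=B(y)\,\big[1-\rho\,(y+B(y)-1)\big].$$
The first factor is positive and decreasing. The second is decreasing, because $y+B(y)=y/(1-e^{-y})$ increases. At $s=1$ the product equals $1-\tau_0\ge0$. It is therefore at least $1-\tau_0$ for $s\le1$, and at most $1-\tau_0$ for $s\ge1$.

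Consequently $\psi(s)-\tau_0\ln s$ is minimal at $s=1$, and
$$\Psi(s)\ge\mathrm{kl}(q,p)+\tau_0+\tau_0\ln s .$$
This is (7) with $\tau=\tau_0$.

*(c)* Let $z=y/2$, so that $B=z\coth z-z$. Differentiating twice and using $z\coth z\le1+z^2/3$, we get
$$-s^2\psi''(s)=1+\frac{z^2}{\sinh^2z}\big[2\rho\,(z\coth z-1)-1\big]\le1+\frac{z^2}{\sinh^2z}\Big[\frac{2\rho z^2}3-1\Big].$$
If the right-hand side is at most $\tau$ for all $z>0$, then $\psi(s)-\tau\ln s$ is convex. It lies above its tangent at $s=1$, which gives (7). Since $\sinh^2z\ge z^4/3$, the value $\tau=1+2\rho$ always works, so $\tau^\star$ is finite.

If $p\le3/4$, the identity $\lambda=\int_q^p\frac{dx}{x(1-x)}$ gives $\rho\le\max_{x\le p}\frac{x(1-x)}{p(1-p)}\le\frac43$. Then $\tau=2$ works, because
$$\frac{8z^2}9-1\le1+\frac{z^2}3+\frac{2z^4}{45}\le\frac{\sinh^2z}{z^2}.$$
The first inequality concerns a quadratic in $z^2$ with discriminant $\frac{25}{81}-\frac{16}{45}<0$. The second truncates a series with positive terms. □

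When $q=0$, every combination in Definition 3 has all $q_j=0$. As $f_\tau(0,p)=(1-p)^{1/\tau}$, we obtain
$$\Delta_\tau(0,p)=\min(\tau,1)\ln\tfrac1{1-p}.$$
We thus set $\tau^\star(0,p)=1$ for $0<p<1$, and parts (a) and (c) remain true.

### 3.2 Explicit Bounds

**Corollary 8** (Seeger's bound below order one)**.** *With probability at least $1-\delta$, the following holds for all $\tau>0$ and all $Q$. Let $q=R_S(G_Q)$ and*
$$\bar p=\sup\Big\{p\in[0,1]:\ \mathrm{kl}(q,p)\le\tfrac1m\Big[D_{\alpha(\tau)}(Q\|P)+\ln\tfrac{2\sqrt m}\delta\Big]\Big\}.$$
*If $\bar p<1$ and $\tau\ge\tau^\star(q,\bar p)$, then $R_D(G_Q)\le\bar p$. In particular, the bound is valid*

- *at order $\frac{2m}{2m+1}$, whenever $\bar p\le\frac34$;*
- *at order $\frac m{m+1}$, whenever $q=0$ or $\bar p\ln\frac{\bar p(1-q)}{q(1-\bar p)}\le1$.*

*Proof.* Let $b>0$ be the right-hand side in the definition of $\bar p$. The convex function $\Delta_\tau(q,\cdot)$ vanishes at $q$. By Theorem 7, it equals $\mathrm{kl}(q,\bar p)=b$ at $\bar p$. It therefore exceeds $b$ beyond $\bar p$, and Theorem 4 applies. □

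The threshold is exact. Fix $(q,p)$ and $\tau<\tau^\star(q,p)$, so that $c=\mathrm{kl}(q,p)-\Delta_\tau(q,p)>0$. Theorem 5 with $\eta=1/m$ yields, with probability tending to one, a posterior such that
$$m\,\mathrm{kl}\big(R_S(G_Q),R_D(G_Q)\big)\ge D_{\alpha(\tau)}(Q\|P)+cm-o(m).$$

Some restriction on $\bar p$ is also necessary. Giving weight $q$ to the point $(1,1)$ shows that $\Delta_\tau(q,p)\le\tau\ln(1/q)$, whereas $\mathrm{kl}(q,p)\to\infty$ as $p\to1$. McAllester's bound needs no such restriction.

**Corollary 9** (McAllester's bound below order one)**.** *With probability at least $1-\delta$,*
$$\forall Q:\quad R_D(G_Q)\le R_S(G_Q)+\sqrt{\tfrac1{2m}\Big[D_{\frac m{m+1}}(Q\|P)+\ln\tfrac{2\sqrt m}\delta\Big]}.$$

*Proof.* Define $g$ on $[-1,1]$ by
$$g(d)=\begin{cases}1&\text{if }d\le0,\\ e^{-2d^2}&\text{if }0\le d\le\frac12,\\ 2e^{-1/2}(1-d)&\text{if }d\ge\frac12.\end{cases}$$
The last piece is the tangent to $e^{-2d^2}$ at its inflection point. Hence $g$ is concave, and $g(d)\le e^{-2d^2}$ for $d\ge0$.

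We claim that $f_1(x,r)\le g(d)$, where $d=r-x$. For $d\le\frac12$ this follows from Pinsker's inequality, and for $d=1$ both sides vanish. Otherwise, Lemma 6 with $y=t=1/(1-d)>2$ gives
$$f_1(x,r)\le(1-d)\,(1-e^{-y})\,e^{B(y)}.$$
The logarithmic derivative of $(1-e^{-y})e^{B(y)}$ is $(2-y-B(y))/(e^y-1)$, which is negative for $y\ge2$. At $y=2$ this function is less than $1.19<2e^{-1/2}$. This proves the claim.

By concavity, $F_1(q,p)\le g(p-q)$. Thus $\Delta_1(q,p)\ge2(p-q)^2$ for $p\ge q$, and Theorem 4 applies. □

For orders up to $m/(m+1)$, the optimal $\Delta$-function has a simple expression on both sides of the threshold. The worst posterior hides a weight $\varepsilon$ on voters that are right on $S$ and almost always wrong elsewhere.

**Corollary 10.** *For $\tau\le1$ and $0<q<p<1$,*
$$\Delta_\tau(q,p)=\min_{0\le\varepsilon\le p-q}\Big[\mathrm{kl}\Big(\frac q{1-\varepsilon},\frac{p-\varepsilon}{1-\varepsilon}\Big)+\tau\ln\frac1{1-\varepsilon}\Big].$$

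*Proof.* Let $v_\varepsilon=(\frac q{1-\varepsilon},\frac{p-\varepsilon}{1-\varepsilon})$. Since $(q,p)=\varepsilon(0,1)+(1-\varepsilon)v_\varepsilon$, we have $F_\tau(q,p)\ge(1-\varepsilon)f_\tau(v_\varepsilon)$. We need equality for some $\varepsilon$.

If $\tau_0(q,p)\le\tau$, Theorem 7 gives equality at $\varepsilon=0$. Otherwise, since $\tau_0(v_\varepsilon)\to0$ as $\varepsilon\to p-q$, some $\varepsilon$ satisfies $\tau_0(v_\varepsilon)=\tau$. By Theorem 7(b), inequality (6) holds with base point $v_\varepsilon$. The corresponding affine function $U$ equals $1$ at $v_\varepsilon$ and $0$ at $(0,1)$, hence $1-\varepsilon$ at $(q,p)$. Therefore $F_\tau(q,p)\le(1-\varepsilon)f_\tau(v_\varepsilon)$. □

### 3.3 Bounds with Other Confidence Terms

So far we have kept the term $\ln(2\sqrt m/\delta)$. The next result converts *any* inequality of Seeger's form, whatever its confidence term and however it was proved. It also gives a counterpart of Catoni's bound, which avoids $\ln 2\sqrt m$ by tuning a parameter in advance.

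**Theorem 11.** *Let $0<q<p<1$ and $\tau>\tau^\star(q,p)$. Consider the assertion that every $Q$ with $R_S(G_Q)\le q$ and $R_D(G_Q)\ge p$ satisfies*
$$m\,\mathrm{kl}(q,p)\le D_{\alpha(\tau)}(Q\|P)+L+\ln\frac\tau{\tau-\tau^\star}. \tag{8}$$

*(a) It holds for any sample $S$ and number $L$ such that $m\,\mathrm{kl}(R_S(G_{Q'}),R_D(G_{Q'}))\le\mathrm{KL}(Q'\|P)+L$ for all $Q'$.*

*(b) For $q,p,\tau$ fixed in advance, it holds with $L=\ln\frac1\delta$ with probability at least $1-\delta$.*

*Proof.* Write $W_h=W(R_S(h),R_D(h))$ and $U_h=1+(W_h-\tau_0)/\tau$. Then $U_h>0$, as $\tau>\tau_0$. The posteriors under consideration satisfy $\mathbf E_QU_h\le1$.

*(a)* Apply the hypothesis to $Q'(h)\propto P(h)e^{-msW_h}$. By the definition of $\Psi$,
$$-\ln\mathbf E_P\,e^{-msW_h}=\mathrm{KL}(Q'\|P)+ms\,\mathbf E_{Q'}W_h\ge m\Psi(s)-L .$$
Let $n^\star=m\tau^\star$ and $\nu=n-n^\star>0$. Inequality (7) at $\tau^\star$ gives
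$$\mathbf E_P\,e^{-nsU_h}\le e^{L-m\,\mathrm{kl}(q,p)-n^\star}\,s^{-n^\star}e^{-\nu s}.$$
We integrate this using $U^{-n}=\frac{n^n}{\Gamma(n)}\int_0^\infty s^{n-1}e^{-nsU}ds$, and obtain
$$\mathbf E_P\,U_h^{-n}\le e^{L-m\,\mathrm{kl}(q,p)}\,\frac n\nu\,\frac{H(\nu)}{H(n)},\qquad H(x)=\Gamma(x+1)\Big(\frac ex\Big)^x. \tag{9}$$
We have $H(x)=\int_{\mathbb R}(1+u/x)_+^x\,e^{-u}du$, and the integrand is nondecreasing in $x$. Hence $H(\nu)\le H(n)$. Lemma 2 with $\phi(h)=U_h$ now gives (8).

*(b)* For a voter of risk $r$, Equation (4) gives
$$\mathbf E_S\,e^{-msW_h}=\big[(1-r+re^{-s\lambda})\,e^{-s\theta(1-r)}\big]^m\le e^{-m\Psi(s)}.$$
So (9) holds with $L=0$ after averaging over $S$. Apply Markov's inequality, then Lemma 2. □

For instance, take $\tau=4$, and let $q\downarrow0$ if the empirical risk vanishes. Every inequality of the form assumed in part (a) then implies
$$\forall Q:\quad m\,\mathrm{kl}\Big(R_S(G_Q),\min\big\{R_D(G_Q),\tfrac34\big\}\Big)\le D_{\frac{4m}{4m+1}}(Q\|P)+L+\ln2 .$$

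## 4 A STUDY OF CONSISTENT POSTERIORS

We call $Q$ *consistent* if $R_S(G_Q)=0$. Theorem 5 compares our bound with others based on the same divergence. For consistent posteriors, we can compare it with bounds based on other divergences too.

Call the law of $Q(h)/P(h)$ under $h\sim P$ the *profile* of the pair $(Q,P)$. The profile determines all Rényi divergences and all $f$-divergences, including that of Kuzborskij et al. [2024].

**Theorem 12.** *Let $\alpha=m/(m+1)$.*

*(a) For any $D$, $\mathcal H$ and $P$, with probability at least $1-\delta$, every consistent $Q$ satisfies*
$$m\ln\frac1{1-R_D(G_Q)}\le D_\alpha(Q\|P)+\ln\frac1\delta .$$

*(b) Let $Q_0\ll P_0$ be distributions on a finite set, with $\sigma=P_0(\operatorname{supp}Q_0)<1$, and let $\eta>0$. There are $D$, $\mathcal H$ and $P$ such that, with probability at least $1-\eta$, there is a consistent $Q$ for which $(Q,P)$ has the same profile as $(Q_0,P_0)$ and*
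$$m\ln\frac1{1-R_D(G_Q)}\ge D_\alpha(Q\|P)-\ln\frac1{1-\sigma}.$$

*Proof.* *(a)* Let $\phi(h)=1-R_D(h)$ if $R_S(h)=0$, and $\phi(h)=\infty$ otherwise. A voter makes no error with probability $(1-R_D(h))^m$, so $\mathbf E_S\mathbf E_P\,\phi^{-m}\le1$. For a consistent $Q$, we have $\mathbf E_Q\,\phi=1-R_D(G_Q)$. Apply Markov's inequality and Lemma 2.

*(b)* Let $Q_j$ and $P_j$ be the masses of the points in the support of $Q_0$. Define
$$Z=\sum_jQ_j^\alpha P_j^{1-\alpha},\qquad \pi_j=(1-\sigma)\frac{Q_j^\alpha P_j^{1-\alpha}}Z,\qquad a_j=\min\Big\{1,\frac{P_j}{\pi_j}\Big\}^{1/m}.$$
Group $j$ consists of $\lfloor N(1+\pi_j/P_j)\rfloor$ independent voters, each with risk $1-a_j$ and prior mass $P_j/N$. The total mass is at most $\sum_j(P_j+\pi_j)=1$. One more voter receives the remainder.

If $a_j=1$, all voters of group $j$ are consistent. Otherwise the number of consistent ones, divided by $N$, tends in probability to $1+P_j/\pi_j>1$. So for large $N$, with probability at least $1-\eta$, every group contains $N$ consistent voters.

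Let $Q$ give mass $Q_j/N$ to $N$ such voters in group $j$. The pair $(Q,P)$ has the required profile. Since $\alpha/m=1-\alpha$,
$$1-R_D(G_Q)=\sum_jQ_ja_j\le\Big(\frac Z{1-\sigma}\Big)^{1/m}\sum_jQ_j\Big(\frac{P_j}{Q_j}\Big)^{1-\alpha}=\Big(\frac{Z^{m+1}}{1-\sigma}\Big)^{1/m}.$$
Finally, $Z^{m+1}=e^{-D_\alpha(Q\|P)}$. □

Consider any valid bound for consistent posteriors that depends only on $m$, on $\delta<1$ and on the profile. Taking $\eta<1-\delta$ in part (b) shows that it cannot improve part (a) by more than $\ln(2/\delta)$ nats, at *any* finitely supported pair with $\sigma\le1/2$.

The size of the gain over the KL divergence can be read from the identity
$$D_\alpha(Q\|P)=-(n+1)\ln\mathop{\mathbf E}_{h\sim Q}\exp\Big(-\frac{1}{n+1}\ln\frac{Q(h)}{P(h)}\Big).$$
There is no gain for a uniform vote over a subset under a uniform prior. For Gaussians with a common covariance, $D_\alpha=\alpha\,\mathrm{KL}$ and the gain is negligible. The gain becomes large when $\ln(Q/P)$ varies on the scale $n$, as in a vote among classifiers of very different description lengths.

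For example, let $m=10^4$ and $\delta=0.05$. Suppose that a consistent posterior has $\ln(Q/P)=100$ on $90\%$ of its weight and $\ln(Q/P)=10^5$ on the rest. Then $\mathrm{KL}(Q\|P)=10090$, which gives a risk bound of about $0.64$ even without the term $\ln2\sqrt m$. In contrast, $D_{m/(m+1)}(Q\|P)\approx1154$, and Theorem 12(a) gives a bound below $0.110$. By part (b), a posterior with this profile can have risk above $0.108$.

## 5 CONCLUSION & FUTURE WORK

The Rényi family of PAC-Bayesian bounds continues past the KL divergence. The classical bounds keep their constants down to a critical order, which Theorem 7 determines. Below it, they must give way to the function $\Delta_\tau$. For consistent posteriors, the critical divergence is also essentially the best complexity term that the profile allows.

Our optimality results concern bounds that see the losses only through $R_S(G_Q)$. We do not know the critical order for bounds that also use the empirical variance or the risks of individual voters [Tolstikhin and Seldin, 2013, Jang et al., 2023].

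The results also suggest a learning rule. For $c>0$ and $\phi=c+R_S$, Lemma 2 is an equality at $Q(h)\propto P(h)\,(c+R_S(h))^{-(n+1)}$. These polynomial weights therefore minimize $D_\alpha$ at their level of empirical risk, as exponential weights do for the KL divergence. Their practical value remains to be studied.

## References

G. Aminian, S. Masiha, L. Toni, and M. R. D. Rodrigues. Learning algorithm generalization error bounds via auxiliary distributions. arXiv:2210.00483, 2022.

R. Atar, K. Chowdhary, and P. Dupuis. Robust bounds on risk-sensitive functionals via Rényi divergence. *SIAM/ASA Journal on Uncertainty Quantification*, 3(1):18–33, 2015.

L. Bégin, P. Germain, F. Laviolette, and J.-F. Roy. PAC-Bayesian bounds based on the Rényi divergence. In *AISTATS*, 2016.

O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. Institute of Mathematical Statistics, 2007.

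A. Y. K. Foong, W. P. Bruinsma, D. R. Burt, and R. E. Turner. How tight can PAC-Bayes be in the small data regime? In *NeurIPS*, 2021.

P. Germain, A. Lacasse, F. Laviolette, M. Marchand, and J.-F. Roy. Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm. *JMLR*, 16:787–860, 2015.

F. Hellström and B. Guedj. Comparing comparators in generalization bounds. In *AISTATS*, 2024.

K. Jang, K.-S. Jun, I. Kuzborskij, and F. Orabona. Tighter PAC-Bayes bounds through coin-betting. In *COLT*, 2023.

I. Kuzborskij, K.-S. Jun, Y. Wu, K. Jang, and F. Orabona. Better-than-KL PAC-Bayes bounds. In *COLT*, 2024.

J. Langford. *Quantitatively Tight Sample Complexity Bounds*. PhD thesis, Carnegie Mellon University, 2002.

A. Maurer. A note on the PAC-Bayesian theorem. arXiv:cs/0411099, 2004.

D. McAllester. PAC-Bayesian stochastic model selection. *Machine Learning*, 51(1):5–21, 2003.

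E. Modak, H. Asnani, and V. M. Prabhakaran. Rényi divergence based bounds on generalization error. In *IEEE Information Theory Workshop*, 2021.

M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. *JMLR*, 3:233–269, 2002.

I. Tolstikhin and Y. Seldin. PAC-Bayes-empirical-Bernstein inequality. In *NIPS*, 2013.

P. Viallard, M. Haddouche, U. Şimşekli, and B. Guedj. Tighter generalisation bounds via interpolation. arXiv:2402.05101, 2024.
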